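# The value of dynamic routing under service location flexibility: a two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that may serve each customer anywhere within a radius $r$ can repeat one route, whatever the addresses on its list. Cachon, Cetin, and Yu showed that this attains the optimal order of mean system time when $r$ is at least of order $1-\rho$, where $\rho$ is the on-site load. We study how much is gained by adapting the route. We use their model, with one vehicle, Poisson arrivals at uniform addresses in the Euclidean unit square, and uniform bounds on the arrival rate and service moments. We take $r$ below a small constant and let $\rho\to1$. The best route fixed in advance, with unrestricted stops, has mean system time $1/[4r(1-\rho)]+\Theta((1-\rho)^{-1})$. When $1-\rho\le r\ll(1-\rho)^{2/5}$, optimal dynamic routing improves on it by a fraction of exact order $((1-\rho)/r)^{2/3}$. When $r$ is of order $(1-\rho)^{2/5}$ or larger, no policy improves on it by more than $O((1-\rho)^{-1})$, the order of delay in a queue without travel. The same exponent governs the shortest tour that passes within $r$ of $n$ random points, when $r\to0$ and $1\le nr^2\ll r^{-3/2}$.

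## 1 Introduction

If customers will walk a distance $r$ to collect a parcel, a driver can reach all of them by following parallel lanes $2r$ apart. On a given round, however, few of the waiting customers live at the very edge of a lane. A driver who knows their addresses can space the lanes a little farther apart and swerve toward those few. How much time does this save, and could a more elaborate policy save much more?

We study this question in the model of Cachon, Cetin, and Yu [CCY26], who add a service radius to the dynamic traveling repairman problem [BvR91]. When $1-\rho\le r\le1$, they prove that the optimal mean system time $T_*$ has order $1/[r(1-\rho)]$ and that a fixed route attains this order. Their bounds are a constant factor apart, so they leave open whether adapting the route saves a constant fraction of the delay, a vanishing fraction, or nothing.

Our reference point is an ideal sweep. One lap has length $1/(2r)$, the vehicle can travel during a fraction $1-\rho$ of the time, and a demand waits half a lap on average. This suggests the mean system time
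$$T_{\rm sweep}=\frac1{4r(1-\rho)}.$$
Our main result gives the correction to this value. For small $r\ge1-\rho$, there are constants $c,C>0$, independent of $r$ and $\rho$, such that
$$c\,r-C\Big(\frac{1-\rho}{r}\Big)^{2/3}\;\le\;\frac{T_*}{T_{\rm sweep}}-1\;\le\;C\,r-c\Big(\frac{1-\rho}{r}\Big)^{2/3}.$$
Every route fixed in advance also pays the positive term. The negative term is available only to a vehicle that adapts its route. The two balance at a new threshold, $r$ of order $(1-\rho)^{2/5}$, which is much larger than the threshold $1-\rho$ of [CCY26].

The upper bound comes from the swerving policy just described. It uses fixed lockers, a fixed assignment of addresses to lockers, and one yes-or-no decision on each short stretch of the route.

The lower bound applies to every admissible stable policy and is the main part of the paper. A service disk typically holds about $r/(1-\rho)$ waiting demands. This number has relative fluctuations of order $((1-\rho)/r)^{1/2}$, which exceed the saving we claim. We must therefore show that the vehicle cannot profit at that order by visiting crowded places early.

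### 1.1 Related Literature

Our work draws on dynamic vehicle routing, tours with neighborhoods, set estimation, and spatial queueing.

**Dynamic vehicle routing.** The closest work is [CCY26], from which we take the model and the use of tube areas to bound travel. For a fixed radius and constant service times, Çelik and Modiano [ÇM10] obtain the order $(1-\rho)^{-1}$. The travel term of their partitioning policy is about $\sqrt2\,T_{\rm sweep}$ for small $r$. Enright and Frazzoli [EF11] show that sweeps are asymptotically optimal for a vehicle that must discover its targets with a small sensor, and the leading constant $1/(4r)$ already appears in that setting. Our vehicle knows every waiting address, and our subject is the value of that knowledge. Following a fixed order while skipping empty stops is Jaillet's idea of a priori routing [Jai88].

**Traveling salesperson problem with neighborhoods.** Routes that cover a whole region are studied as lawn mowing tours [AFM00]. For random addresses, the order of the shortest tour is known [CBDM16]. In the rectilinear metric, Fan [Fan26] proves a limit theorem when $nr^2$ converges and recovers the lawn mowing length as this limit grows, without a rate. Theorem 3 gives the exact rate in the Euclidean metric.

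**Set estimation.** The exponent $2/3$ also describes the area missed by the convex hull of random points in a disk [RS64]. We use the entropy bound for convex functions [Bro76], and entropy arguments are standard in set estimation [MT95]. Absorbing the variance term of a union bound into an excess cost is a device from statistical learning [Bar91]. We apply it to the difference between a demand's wait and a forecast made from the vehicle's previous visit.

**Spatial queueing.** Proposition 1 is a form of work decomposition [BG87], and the same relation appears in [ÇM10, Eq. (12)]. We include a proof that covers all our policies.

### 1.2 Notation and paper organization

Write $\varepsilon=1-\rho$ and $Q=[0,1]^2$. A planar set $A$ has area $|A|$ and closed $r$-neighborhood $A^r$. Every path $\Gamma$ satisfies the tube bound [Ste90, Eq. (4.9)]
$$|\Gamma^r|\le 2r\,\mathrm{len}(\Gamma)+\pi r^2. \tag{1}$$
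The relation $f\ll g$ means $f/g\to0$, and $f=\Theta(g)$ means $cg\le f\le Cg$. The positive constants $c,C$ may change from line to line. Section 2 states the results, Section 3 proves them, and Section 4 lists what remains open.

## 2 Main Results

### 2.1 Model setup

Demands form a Poisson process of rate $\lambda$ with independent uniform addresses in $Q$. Their service times are independent copies of $S$, with mean $\bar s$, and $\rho=\lambda\bar s$. One vehicle moves in $Q$ at unit speed. To serve a demand, it stands within Euclidean distance $r$ of the address for the whole service time. It serves demands one at a time.

We assume throughout that
$$\tfrac12\le\rho<1,\qquad 0<\lambda_-\le\lambda\le\lambda_+,\qquad \mathbb E S^2\le K\bar s^2 .$$
The constants $c$, $C$, and $r_0\le1/4$ depend only on $\lambda_-,\lambda_+,K$.

Policies are as in [CCY26]. The vehicle repeatedly takes an assignment, consisting of waiting demands and a route, and it may wait or relocate between assignments. An *admissible* policy uses no knowledge of future arrivals or of the durations of services not yet begun. A *stable* policy has a stationary regime in which the number $N(t)$ of demands in the system is finite and every demand is served. Our lower bounds also allow the route to be revised at any moment.

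We write $T$ for a policy's stationary mean system time and $T_*$ for its infimum over admissible stable policies and their stationary regimes. The mean system time of the M/G/1 queue without travel is
$$T_{\rm queue}=\bar s+\frac{\lambda\mathbb ES^2}{2\varepsilon}=\Theta(\varepsilon^{-1})=\Theta(r\,T_{\rm sweep}). \tag{2}$$

### 2.2 Optimal mean system time to second order

Define
$$\delta=\min\{1,(\varepsilon/r)^{2/3}\}.$$

**Theorem 1 (Two-thirds law).** *There are constants $r_0,c,C>0$ such that, for all $0<r\le r_0$,*
$$cr-C\delta\;\le\;\frac{T_*}{T_{\rm sweep}}-1\;\le\;Cr-c\delta .$$

For $r=\varepsilon^\alpha$ with $0<\alpha\le1$, we have $\delta=\varepsilon^{2(1-\alpha)/3}$. Comparing $r$ with $\delta$ gives the following corollary.

**Corollary 1 (Power-law radii).** *Fix $0<\alpha\le1$ and let $r=(1-\rho)^\alpha$. As $\rho\to1$,*
$$T_*-\frac1{4r(1-\rho)}=\begin{cases}+\Theta\big((1-\rho)^{-1}\big),&0<\alpha<2/5,\\[2pt] O\big((1-\rho)^{-1}\big),&\alpha=2/5,\\[2pt] -\Theta\big((1-\rho)^{-(1+5\alpha)/3}\big),&2/5<\alpha\le1.\end{cases}$$

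### 2.3 Preset routes and the swerving policy

A *preset-route policy* repeats a closed curve, chosen before operation, in a fixed direction. The curve may pass an address many times. The vehicle may use everything it has observed to decide where to stop and whom to serve. Let $T_{\rm pre}$ be the infimum of $T$ over admissible stable policies of this kind.

**Theorem 2 (Value of dynamic routing).** *For $0<r\le r_0$,*
$$T_{\rm pre}=T_{\rm sweep}+\Theta(\varepsilon^{-1}). \tag{3}$$
*Let $\rho\to1$ with $r\le r_0$. If $\varepsilon\le r\ll\varepsilon^{2/5}$, then*
$$\frac{T_{\rm pre}-T_*}{T_{\rm pre}}=\Theta\!\left(\Big(\frac{1-\rho}{r}\Big)^{2/3}\right).$$
*If $r$ is of order $\varepsilon^{2/5}$ or larger, then $T_{\rm pre}-T_*=O(T_{\rm queue})$.*

**Remark 1 (Batching at the depot).** The fixed-route policies of [CCY26] serve only the demands present when a lap begins. On a covering route of length $L$, their mean system time is at least $L/\varepsilon-L/2$ [CCY26, proof of Theorem 3]. By (1), $L\ge(1-\pi r^2)/(2r)$. When $\varepsilon\ll r\ll1$, they therefore take at least $(2-o(1))T_*$. By (3), this factor of two can be removed without adapting the route.

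We now define the *swerving policy*. Its parameters are a number $0<\eta\le1/4$ and an integer $J$ with
$$\frac1{2r(1+\eta)}\le J\le\frac1r .$$
Divide $Q$ into $J$ horizontal lanes of equal height. Divide each lane into equal *blocks* of width $w=1/\lceil 1/(r\sqrt\eta)\rceil$, so that $r\sqrt\eta/2\le w\le r\sqrt\eta$. The *base route* follows the midlines of the lanes in alternating directions and returns to its start. Its length is at most $J+3$.

In coordinates centered at a block, place a central locker at $(0,0)$ and side lockers at $(-w/4,2r\eta)$ and $(w/4,-2r\eta)$. An address within $r(1-\eta)$ of the midline uses the central locker. The other addresses form the *fringe*, and each uses the side locker on its side of the midline. Every address is within $w$ horizontally and $r(1-\eta)$ vertically of its locker. This is feasible because $w^2+r^2(1-\eta)^2\le r^2$. The fringe makes up a fraction
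$$p=\big(1-2Jr(1-\eta)\big)_+\le2\eta \tag{4}$$
of each block.

On entering a block, the vehicle takes all demands waiting there as its assignment. If none is in the fringe, it crosses along the midline. Otherwise it *swerves*, following the polygon from the entrance through the three lockers to the exit. A swerve adds length
$$z=\sqrt{w^2+64r^2\eta^2}-w\le \frac{32r^2\eta^2}{w}\le64\,r\eta^{3/2}. \tag{5}$$
The vehicle never waits.

**Remark 2 (Intuition for the exponent).** Widening the lanes by a factor $1+\eta$ saves a fraction of about $\eta$ of the travel. While the vehicle covers a distance $r$, about $\kappa=\lambda r/\varepsilon$ demands arrive, and of order $\kappa\eta$ of them require a swerve. By (5), swerves add a fraction of order $\kappa\eta^{5/2}$. The net saving is largest when $\eta$ has order $\kappa^{-2/3}$.

### 2.4 A single batch

Let $L_n$ be the length of a shortest closed tour in $Q$ that passes within $r$ of each of $n$ independent uniform points. Put $\delta_n=\min\{1,(nr^2)^{-2/3}\}$.

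**Theorem 3 (Tours through random disks).** *There are absolute constants $c,C>0$ such that, for $n\ge1$ and $0<r\le1/4$,*
$$-Cr^2-C\delta_n\le 2r\,\mathbb EL_n-1\le 8r-c\delta_n .$$
*In particular, if $r\to0$ and $1\le nr^2\ll r^{-3/2}$, then*
$$\mathbb EL_n=\frac{1-\Theta\big((nr^2)^{-2/3}\big)}{2r}.$$

## 3 Analysis

Section 3.1 states and proves four propositions. The first two give the upper bound in Theorem 1, and the last two give the lower bound. Sections 3.2–3.4 deduce the three theorems.

### 3.1 The swerving policy and a lower bound for all policies

Call the vehicle *free* when it is not serving, and let $I(s,t)$ be its free time during $[s,t]$. Let $D$ be the mean free time that elapses during the stay of a typical demand.

**Proposition 1 (Free time and system time).** *Under every admissible stable policy with $T<\infty$, the vehicle is free with probability $\varepsilon$, and*
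$$T=T_{\rm queue}+D/\varepsilon .$$

**Proposition 2 (Performance of the swerving policy).** *For $r\le1/4$, the swerving policy is stable, has $T<\infty$, and satisfies*
$$D\le J/2+8+128\,\lambda r\eta^{3/2}p\,T .$$

The next proposition says that, up to a relative error $a$ in area, there are few possibilities for the region that a path brings within range.

**Proposition 3 (Approximating the region within range).** *Fix $0<r\le1/4$ and $0<a\le1$. Consider a path in $Q$ cut into $\nu\ge1$ consecutive pieces $\Gamma_1,\dots,\Gamma_\nu$ of length at most $r/4$, and let $\Gamma_0$ be its initial point. One can assign to each $\Gamma_j$ a compact set $F_j$, depending only on that piece, so that:*

1. *$F_j$ contains $\Gamma_j^r$ and lies within distance $2r$ of every point of $\Gamma_j$.*
2. *$|F_j\setminus F_{j-1}|\le2r\,\mathrm{len}(\Gamma_j)+6\pi ar^2$ for $j\ge1$.*
3. *For each $\nu$, at most $r^{-2}\exp(C_0\nu/\sqrt a)$ lists $(F_0,\dots,F_\nu)$ arise, where $C_0$ is an absolute constant.*

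A *sketch* $\omega$ is such a list together with a division of $1,\dots,\nu$ into consecutive nonempty groups. There are $2^{\nu-1}$ divisions. Hence
$$\Lambda(\omega)=2\log(1/r)+(C_0+2)\frac{\nu}{\sqrt a}\qquad\text{satisfies}\qquad\sum_\omega e^{-\Lambda(\omega)}\le1. \tag{6}$$

For the last proposition, suppose $\varepsilon\le r\le1/4$ and set
$$\Delta=r/\varepsilon,\qquad H=\lceil1/(r^2\varepsilon)\rceil,\qquad t=H\Delta .$$
For a policy with $T<\infty$, normalize its backlog and free time over $[0,t]$ as
$$U=\frac1{\lambda t\,T_{\rm sweep}}\int_0^tN(s)\,ds,\qquad Y=\frac{I(0,t)}{\varepsilon t}.$$
Little's law gives $\mathbb EU=T/T_{\rm sweep}$, and Proposition 1 gives $\mathbb EY=1$.

**Proposition 4 (Trade-off between backlog and travel).** *Let $\varepsilon\le r\le1/4$. For every admissible stable policy with $T<\infty$ and every $b\in[1/2,3/2]$,*
$$\mathbb E\,(2b-b^2Y-U)_+\le C(\delta+r^2).$$

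The lines $y\mapsto2b-b^2y$ are tangent to $y\mapsto1/y$, so this is an approximate form of the inequality $U\ge1/Y$.

#### 3.1.1 Proof of Proposition 1

Let $V$ be the stationary amount of unfinished service. On average, $\lambda T-\rho$ demands are waiting, each with mean requirement $\bar s$. The service in progress contributes $\lambda\mathbb ES^2/2$. Thus, as in [CCY26],
$$\mathbb EV=\rho(T-\bar s)+\lambda\mathbb ES^2/2<\infty .$$
For $u>0$, the process $e^{-uV}$ is bounded and stationary. Its mean growth during service therefore equals its mean loss at arrivals:
$$u\,\mathbb E[e^{-uV};\text{serving}]=\lambda\,(1-\mathbb Ee^{-uS})\,\mathbb Ee^{-uV}.$$
As $u\downarrow0$, this becomes
$$\mathbb E[e^{-uV};\text{free}]=\big(\varepsilon+u\lambda\mathbb ES^2/2+o(u)\big)\,\mathbb Ee^{-uV}.$$
The constant terms give $\mathbb P(\text{free})=\varepsilon$. The terms of order $u$ give
$$\mathbb E[V;\text{free}]=\varepsilon\,\mathbb EV-\lambda\mathbb ES^2/2=\rho\,\varepsilon\,(T-T_{\rm queue}).$$
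When the vehicle is free, no demand in the system has begun service, so $\mathbb E[V;\text{free}]=\bar s\,\mathbb E[N;\text{free}]$. Little's law, counting only free time, gives $\mathbb E[N;\text{free}]=\lambda D$. Hence $D=\varepsilon(T-T_{\rm queue})$. ∎

#### 3.1.2 Proof of Proposition 2

We first prove stability, with all parameters held fixed. At the starts of successive laps, the numbers of demands waiting for the different lockers form a Markov chain. Let $Z_i$ be their total at the start of lap $i$, and condition on a state with $Z_i=q$.

Let $n\ge q$ be the number of services in the lap. Let $\xi_j$ count the arrivals during the $j$th service and $\zeta$ the arrivals during travel. The $\xi_j$ are i.i.d. with mean $\rho$ and finite variance, and whether a $j$th service occurs is decided before $\xi_j$ is observed. Laps have bounded length, so $\zeta$ is dominated by a fixed Poisson variable.

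The backlog is never negative, so $q+\zeta+\sum_{j\le\min(n,k)}(\xi_j-1)\ge0$ for every $k$. Wald's identity gives $\mathbb En\le(q+\mathbb E\zeta)/\varepsilon$. Thus $\Sigma=\sum_{j\le n}(\xi_j-\rho)$ has mean zero and $\mathbb E\Sigma^2=O(q+1)$. Counting demands gives
$$Z_{i+1}+\varepsilon n=q+\zeta+\Sigma . \tag{7}$$
Since $n\ge q$, we have $0\le Z_{i+1}\le\rho q+\zeta+\Sigma$, and so $\mathbb EZ_{i+1}^2\le\rho^2q^2+O(q+1)$. From any state, a lap without arrivals has positive probability and empties the system. By the Foster–Lyapunov criterion [MT93, Theorem 14.0.1], the chain is positive recurrent and $Z_i$ has a finite stationary second moment.

By (7), $\mathbb En^2=O(q^2+1)$. Wald's second identity gives the same bound for the second moment of the lap's duration. During the lap, $N\le n+Z_{i+1}$. By Cauchy–Schwarz, the integral of $N$ over a stationary lap has finite mean. The system regenerates whenever a lap starts empty, so it has a stationary regime with $\mathbb EN<\infty$. Each demand is served by the end of the lap following its arrival. The policy is therefore stable, and $T<\infty$.

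We now bound $D$. Tag a demand that arrives at time zero. Its block is uniform among the $J/w$ blocks and independent of the vehicle's position. Along the base route, the exit of the $i$th block that the vehicle will enter is at most $(i+1)w+3$ away. Averaging over $i$ bounds the mean base travel during the stay by $J/2+4$.

It remains to count swerves. Let $\sigma$ be the time at which the tagged demand joins an assignment, so that $\mathbb E\sigma\le T$. Moving its address within its block changes nothing that the vehicle does before $\sigma$. Since every block has fringe fraction $p$, fringe demands also wait $\mathbb E\sigma$ on average to join an assignment.

By Little's law, and because Poisson arrivals see time averages, the tagged demand finds on average $\lambda p\,\mathbb E\sigma$ fringe demands not yet in an assignment. As $\sigma$ is a stopping time, another $\lambda p\,\mathbb E\sigma$ arrive on average during $(0,\sigma)$. Each swerve begun in this interval serves at least one of these demands. We add one swerve that may be in progress at time zero and one in the tagged demand's block. Thus
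$$D\le J/2+4+z\,(2+2\lambda pT).$$
The claim follows from (5), which also gives $2z\le4$. ∎

#### 3.1.3 Proof of Proposition 3

We use Bronshtein's theorem in dimension one [Bro76; vdVW96, Corollary 2.7.10]. It states that the convex functions on a given compact interval, with given bounds on their values and Lipschitz constants, can be covered by $\exp(C/\sqrt a)$ balls of radius $a$ in the supremum norm, for every $0<a\le1$.

First take $r=1$, and let $A$ be a nonempty compact subset of the disk of radius $1/2$ about the origin. For $y\in A$, the unit disk about $y$ contains the origin. In the direction $e_\theta=(\cos\theta,\sin\theta)$, it extends to distance
$$\phi_y(\theta)=\langle y,e_\theta\rangle+\sqrt{1-\|y\|^2+\langle y,e_\theta\rangle^2}\in[1/2,3/2].$$
The expression under the root is at least $3/4$, so $|\phi_y'|$ and $|\phi_y''|$ are at most an absolute constant $C_1$.

The neighborhood $A^1$ is star-shaped about the origin, with radial function $\phi_A=\max_{y\in A}\phi_y$. The function $\phi_A(\theta)+C_1\theta^2/2$ is a maximum of convex functions. It is therefore convex on $[0,2\pi]$, with absolute bounds on its values and Lipschitz constant. By Bronshtein's theorem, the functions $\phi_A$ fall into at most $\exp(C/\sqrt a)$ classes of diameter at most $2a$.

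For each class, let $F$ be the star-shaped set whose radial function is the supremum of that class. This set lies in the disk of radius $3/2$. For every $A$ in the class,
$$A^1\subset F,\qquad|F\setminus A^1|\le2\pi\cdot\tfrac32\cdot2a=6\pi a .$$

For general $r$, let $y_j$ be a point of the grid $(r/4)\mathbb Z^2$ nearest to the start of $\Gamma_j$. The whole piece lies within $r/2$ of $y_j$. Apply the construction above, scaled by $r$ and centered at $y_j$, to obtain $F_j$. Break all ties by a fixed rule. Property 1 follows at once.

The disk of radius $r$ about the start of $\Gamma_j$ lies in both $\Gamma_j^r$ and $F_{j-1}$. By (1), $|\Gamma_j^r\setminus F_{j-1}|\le2r\,\mathrm{len}(\Gamma_j)$, which gives property 2. Finally, there are at most $Cr^{-2}$ choices for $y_0$, at most $C$ choices for $y_j$ given $y_{j-1}$, and at most $\exp(C/\sqrt a)$ choices for $F_j$ given $y_j$. This gives property 3. ∎

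#### 3.1.4 Proof of Proposition 4

Divide $(0,t]$ into $H$ *slots* of duration $\Delta$. The addresses arriving in a slot form a Poisson process on $Q$, independent of the earlier history, with intensity
$$\kappa=\lambda\Delta=\lambda\delta^{-3/2}.$$
Put $m=\lfloor b/(2r^2)\rfloor$. We will compare the policy with a schedule that visits each address every $m$ slots.

*Visits.* If the vehicle travels a distance $\ell_k$ in slot $k$, cut that part of its path into $\lfloor4\ell_k/r\rfloor+1$ pieces of equal length. Apply Proposition 3 with $a=\delta$, and group the pieces by slot to form a sketch. Since $\sum_k\ell_k\le I(0,t)=rHY$, the number of pieces satisfies
$$\nu\le H(1+4Y). \tag{8}$$
For $1\le k<H$, let $E_k$ be the union of the sets $Q\cap(F_j\setminus F_{j-1})$ over the pieces $j$ of slot $k$. Put $E_0=E_H=Q$. We say that $x$ is *visited* at index $k$ if $x\in E_k$. Property 2 gives
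$$\sum_{k=1}^H|E_k|\le 2r^2HY+1+6\pi\delta r^2\nu . \tag{9}$$

For $x\in Q$ and $1\le k\le H$, let $k^-<k\le k^+$ be the nearest indices at which $x$ is visited. Define
$$f_k(x)=\min\{k^+-k+\tfrac12,\;2m\},\qquad \hat f_k(x)=(k^-+m-k+\tfrac12)_+,\qquad g_k=f_k-\hat f_k .$$
Here $f_k$ is a truncated wait for the next visit, and $\hat f_k$ forecasts it from the previous visit. All three functions are determined by the sketch, and $|g_k|\le2m$. The forecast lies in $[0,m]$ and is known when slot $k$ begins.

For functions $h=(h_1,\dots,h_H)$ on $Q$, write
$$\Pi(h)=\sum_{k=1}^H\ \sum_{x\text{ arriving in slot }k}h_k(x),\qquad \mu(h)=\kappa\sum_{k=1}^H\int_Qh_k(x)\,dx .$$
The following lemma says that departures from the forecast have a quadratic cost.

**Lemma 1 (Cost of irregular visits).** *Every sketch with $H$ groups satisfies*
$$\mu(f)-\frac{\mu(g^2)}{16m}\ge\kappa\Big(mH-\frac{m^2}2\sum_{k=1}^H|E_k|\Big).$$

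*Waiting times.* Call a demand *near* if its address is within $2r$ of the vehicle's position at the start of its arrival slot. Consider a demand at $x$ that arrives in slot $k$ and is not near. By property 1, $x\notin F_{j_0}$, where $j_0$ is the last piece before slot $k$, or $j_0=0$ if $k=1$.

Suppose that the vehicle comes within $r$ of $x$ during one of the slots $k,\dots,k^+-1$. Then the first $j>j_0$ with $x\in F_j$ gives a visit in one of those slots, contrary to the definition of $k^+$. The demand therefore spends at least $(k^+-k-1)\Delta\ge(f_k(x)-3/2)\Delta$ in the system during $[0,t]$.

For near demands we use only $f\le2m$. Summing over all arrivals gives
$$\frac1\Delta\int_0^tN(s)\,ds\ge\Pi(f)-R_1, \tag{10}$$
where $R_1$ is $3/2$ times the number of arrivals plus $2m$ times the number of near arrivals. We have $\mathbb ER_1\le\kappa H(3/2+8\pi r^2m)\le C\kappa H$.

*The forecast.* Since $\hat f_k$ is known before slot $k$, the difference $\Pi(\hat f)-\mu(\hat f)$ is a sum of $H$ martingale differences, each with variance at most $\kappa m^2$. Its absolute value $R_2$ therefore satisfies
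$$\Pi(\hat f)\ge\mu(\hat f)-R_2,\qquad \mathbb ER_2\le m\sqrt{\kappa H}. \tag{11}$$

*The forecast error.* The function $g$ depends on the policy's response to the arrivals, so we bound it for all sketches at once. Put $\theta=1/(16m)$. For a fixed sketch $\omega$ with $H$ groups, the corresponding function $g_\omega$ is deterministic. The Poisson exponential formula and the inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ give
$$\mathbb E\,e^{-\theta\Pi(g_\omega)}=\exp\mu(e^{-\theta g_\omega}-1)\le\exp\big(-\theta\mu(g_\omega)+\theta^2\mu(g_\omega^2)\big).$$
By (6), the random variable
$$\Xi=\sum_\omega\exp\big(\theta\mu(g_\omega)-\theta\Pi(g_\omega)-\theta^2\mu(g_\omega^2)-\Lambda(\omega)\big)$$
has mean at most one. The term of the realized sketch is at most $\Xi$, and $\log\Xi\le\Xi$. For that sketch,
$$\Pi(g)\ge\mu(g)-\frac{\mu(g^2)}{16m}-R_3,\qquad R_3=16m(\Lambda+\Xi). \tag{12}$$
From (8), $\mathbb EY=1$, and $H\ge r^{-2}$, we get $\mathbb ER_3\le CmH/\sqrt\delta$.

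*Combining the estimates.* Add (11) and (12), and apply Lemma 1 and (9). By (10),
$$\frac1\Delta\int_0^tN(s)\,ds\ge\kappa H\,(m-m^2r^2Y)-R_1-R_2-R_3-R_4,$$
where $R_4=\kappa m^2(1+6\pi\delta r^2\nu)/2$.

Multiply by $4r^2/(\kappa H)$. Since $T_{\rm sweep}=\Delta/(4r^2)$, the left side becomes $U$. Since $b-2r^2\le2r^2m\le b$, the first term on the right becomes at least $2b-b^2Y-4r^2$. The bounds on the four remainders now give
$$\mathbb E(2b-b^2Y-U)_+\le C\Big(r^2+\frac1{\sqrt{\kappa H}}+\frac1{\kappa\sqrt\delta}+\frac1{r^2H}+\delta\Big).$$
The third term equals $\delta/\lambda$. The second and fourth are at most $C\varepsilon$, and $\varepsilon=r\delta^{3/2}\le\delta$. ∎

*Proof of Lemma 1.* Fix $x$ and two consecutive visits $k^-<k^+$, and put $G=k^+-k^-$. We claim that
$$\sum_{k^-<k\le k^+}\Big(f_k(x)-\frac{g_k(x)^2}{16m}\Big)\ge mG-\frac{m^2}2 . \tag{13}$$
If $G\le2m$, there is no truncation, so $\sum f_k=G^2/2$ and $|g_k|\le|G-m|$. The left side of (13) is at least $G^2/2-(G-m)^2/8$, while the right side equals $G^2/2-(G-m)^2/2$.

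If $G>2m$, then $\sum f_k=2mG-2m^2$ and $\sum g_k^2\le4m^2G$. The left side exceeds the right by at least $3m(G-2m)/4\ge0$.

The gaps at $x$ have total length $H$, and their number is the number of indices $k\ge1$ with $x\in E_k$. Sum (13) over the gaps, integrate over $Q$, and multiply by $\kappa$. ∎

### 3.2 Proof of Theorem 1

For the upper bound, use the swerving policy with
$$\eta=\delta\,\min\{1/4,\;(1024\lambda_+)^{-2/3}\},\qquad J=\Big\lceil\frac1{2r(1+\eta)}\Big\rceil .$$
Since $\delta^{3/2}\le\varepsilon/r$, (4) gives $128\lambda r\eta^{3/2}p/\varepsilon\le\eta/4$. Propositions 1 and 2, together with (2), give
$$T\le\frac{T_{\rm sweep}}{1+\eta}+\frac C\varepsilon+\frac\eta4\,T .$$
Now $T$ is finite and $(1+\eta)(1-\eta/4)\ge1+\eta/2$. Therefore $T\le(1-\eta/4+Cr)\,T_{\rm sweep}$, as required.

For the lower bound, we may assume $r\ge\varepsilon$, since otherwise $\delta=1$ and the claim is trivial. Fix an admissible stable policy with $T<\infty$, and write $x=T/T_{\rm sweep}-1$. Proposition 4 with $b=1$ gives
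$$x\ge-C(\delta+r^2). \tag{14}$$
To obtain the positive term, we will prove that
$$\gamma:=x_++\delta+r^2\ge cr. \tag{15}$$
Then $x=x_+-(-x)_+\ge cr-C(\delta+r^2)$, which gives the theorem when $r_0$ is small.

We may assume $\gamma\le1/4$. The idea is that a small $\gamma$ forces both the backlog and the free time to be nearly deterministic, although one of them must absorb the randomness of the arriving work.

Put $\beta=\sqrt\gamma$ and $X_b=U-2b+b^2Y$. For $b\in\{1-\beta,1,1+\beta\}$, we have $\mathbb EX_b=x+(b-1)^2\le2\gamma$. By Proposition 4, the negative part of $X_b$ has mean at most $C\gamma$. Hence $\mathbb E|X_b|\le C\gamma$. The identities
$$X_{1+\beta}-X_{1-\beta}=4\beta(Y-1),\qquad U-1=X_1-(Y-1)$$
then give
$$\mathbb E|Y-1|+\mathbb E|U-1|\le C\sqrt\gamma . \tag{16}$$

Let $V(s)$ be the unfinished service at time $s$, and let $W(s,s+t)$ be the work arriving in $(s,s+t]$. Conservation of work gives
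$$W(s,s+t)-\rho t=V(s+t)-V(s)-\big(I(s,s+t)-\varepsilon t\big).$$
Let $\Phi$ be the average of either side over $s\in[0,t]$. We estimate $\mathbb E|\Phi|$ from each side.

On the left, $\Phi=\sum_iS_i\psi(t_i)-\rho t$, where $t_i$ and $S_i$ are the arrival and service times and $\psi(u)=(1-|u/t-1|)_+$. Its conditional mean given the arrival times is $\bar s\,\Phi_0$, where $\Phi_0=\sum_i\psi(t_i)-\lambda t$. This centered Poisson sum has variance $v=2\lambda t/3$ and fourth moment at most $3v^2+v$. Since $t\ge1/(r\varepsilon^2)$, we have $v\ge1$ for small $r_0$. Jensen's and Hölder's inequalities give
$$\mathbb E|\Phi|\ge\bar s\,\frac{(\mathbb E\Phi_0^2)^{3/2}}{(\mathbb E\Phi_0^4)^{1/2}}\ge\frac{\bar s\sqrt v}2\ge c\sqrt r\;T_{\rm sweep}. \tag{17}$$

On the right, we replace $V$ by $\bar sN$. Given their number, the service times of the waiting demands are i.i.d. Also $T\le\frac54T_{\rm sweep}$, because $\gamma\le1/4$. Thus
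$$\mathbb E|V-\bar sN|\le\sqrt{\lambda T\,\mathrm{Var}(S)}+\lambda\mathbb ES^2/2+\bar s\le C\sqrt{T_{\rm sweep}} .$$
By stationarity, the averages of $\bar sN$ over $[0,t]$ and over $[t,2t]$ both have the law of $\rho T_{\rm sweep}U$. Likewise, each $I(s,s+t)$ has the law of $\varepsilon tY$. Therefore
$$\mathbb E|\Phi|\le2T_{\rm sweep}\,\mathbb E|U-1|+\varepsilon t\,\mathbb E|Y-1|+C\sqrt{T_{\rm sweep}} .$$
We have $\varepsilon t\le8T_{\rm sweep}$ and $1/T_{\rm sweep}=4r\varepsilon\le4r^2\le4\gamma$. By (16), $\mathbb E|\Phi|\le C\sqrt\gamma\,T_{\rm sweep}$. Comparison with (17) proves (15). ∎

### 3.3 Proof of Theorem 2

Consider a preset-route policy with $T<\infty$. When a demand arrives, the next $\ell$ units of the vehicle's path are determined by its place on the route, which is independent of the new address. By (1), they fail to come within $r$ of that address with probability at least $1-2r\ell-\pi r^2$. Hence
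$$D\ge\int_0^\infty(1-2r\ell-\pi r^2)_+\,d\ell\ge\frac1{4r}-\frac{\pi r}2 .$$
Proposition 1 and (2) give $T_{\rm pre}\ge T_{\rm sweep}+c/\varepsilon$ when $r_0$ is small.

Conversely, take the swerving policy with $\eta=r$ and $J=\lceil1/(2r(1-r))\rceil$. Its fringe is empty, so it always follows the base route and is a preset-route policy. Proposition 2 gives $D\le1/(4r)+C$. With Proposition 1, this proves (3).

Combining (3) with Theorem 1 gives
$$c\delta-Cr\le\frac{T_{\rm pre}-T_*}{T_{\rm sweep}}\le C\delta+Cr .$$
If $\varepsilon\le r\ll\varepsilon^{2/5}$, then $r\ll\delta$ and $T_{\rm pre}/T_{\rm sweep}\to1$, which gives the stated fraction. If $r$ is of order $\varepsilon^{2/5}$ or larger, then $\delta=O(r)$. The difference is then $O(rT_{\rm sweep})=O(T_{\rm queue})$. ∎

### 3.4 Proof of Theorem 3

For the upper bound, take $\eta=1024^{-2/3}\delta_n$ and $J=\lceil1/(2r(1+\eta))\rceil$. Follow the base route once, and swerve in each block whose fringe contains a point. By (4) and (5), $\mathbb EL_n\le J+3+128nr\eta^{5/2}$. Thus
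$$2r\,\mathbb EL_n\le\frac1{1+\eta}+8r+256\,nr^2\eta^{5/2}\le1-\frac\eta4+8r .$$

For the lower bound, we may assume $nr^2\ge1$. Cut a shortest tour into $\nu=\lfloor4L_n/r\rfloor+1$ equal pieces. The upper bound gives $\mathbb E\nu\le Cr^{-2}$. Apply Proposition 3 with $a=\delta_n$, and form the sketch with a single group. The union $F$ of its sets contains all $n$ points, and
$$|F|\le4\pi r^2+2rL_n+6\pi\delta_nr^2\nu .$$

For a fixed sketch $\omega$, the union $F_\omega$ contains all the points with probability at most $|F_\omega|^n\le e^{-n(1-|F_\omega|)}$. By (6),
$$\Xi=\sum_\omega\mathbf 1\{F_\omega\text{ contains all the points}\}\;e^{\,n(1-|F_\omega|)-\Lambda(\omega)}$$
has mean at most one. The realized sketch satisfies $1-|F|\le(\Lambda+\Xi)/n$. Taking expectations gives
$$1\le2r\,\mathbb EL_n+4\pi r^2+C\delta_n+\frac C{nr^2\sqrt{\delta_n}} .$$
The last term equals $C\delta_n$. The final assertion of the theorem follows because $nr^2\ll r^{-3/2}$ implies $r\ll\delta_n$. ∎

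## 4 Conclusion

For small service radii, the case for dynamic routing changes at two scales. Well below $1-\rho$, it improves the order of mean system time [CCY26]. From $1-\rho$ until the radius nears $(1-\rho)^{2/5}$, it saves a fraction of order $((1-\rho)/r)^{2/3}$, and simple local swerves already obtain a saving of that order. From $(1-\rho)^{2/5}$ on, a preset route is optimal up to a constant multiple of the M/G/1 delay.

Our results identify orders, and the constant in our construction is small, so they do not predict the saving in a particular delivery system. We do not know whether the two-thirds term has a limiting coefficient. For radii of order $(1-\rho)^{2/5}$ or larger, we have only an upper bound on $T_{\rm pre}-T_*$. Finally, the exponent relies on Euclidean travel, under which a shallow swerve has a cost quadratic in its height. On a street grid that cost is linear, and we expect a different exponent.

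## References

[AFM00] E. M. Arkin, S. P. Fekete, and J. S. B. Mitchell. Approximation algorithms for lawn mowing and milling. *Computational Geometry*, 17:25–50, 2000.

[Bar91] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576. Kluwer, 1991.

[BG87] O. J. Boxma and W. P. Groenendijk. Pseudo-conservation laws in cyclic-service systems. *Journal of Applied Probability*, 24:949–964, 1987.

[Bro76] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[BvR91] D. J. Bertsimas and G. van Ryzin. A stochastic and dynamic vehicle routing problem in the Euclidean plane. *Operations Research*, 39:601–615, 1991.

[CBDM16] J. G. Carlsson, M. Behroozi, R. Devulapalli, and X. Meng. Household-level economies of scale in transportation. *Operations Research*, 64:1372–1387, 2016.

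[CCY26] G. P. Cachon, B. Cetin, and S. H. Yu. Service location flexibility in dynamic vehicle routing. arXiv:2611.31596, 2026.

[ÇM10] G. D. Çelik and E. Modiano. Dynamic vehicle routing for data gathering in wireless networks. arXiv:1008.4629, 2010.

[EF11] J. J. Enright and E. Frazzoli. Optimal foraging of renewable resources. arXiv:1109.5319, 2011.

[Fan26] W. Fan. Asymptotic scaling of planar covering routes. arXiv:2612.20384, 2026.

[Jai88] P. Jaillet. A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Research*, 36:929–936, 1988.

[MT93] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[MT95] E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23:502–524, 1995.

[RS64] A. Rényi and R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 3:138–147, 1964.

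[Ste90] J. M. Steele. Seedlings in the theory of shortest paths. In *Disorder in Physical Systems*, pages 277–306. Oxford University Press, 1990.

[vdVW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
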